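# Measurability of the singular value decomposition in Hilbert spaces: a proof by the power method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franco showed that the singular vectors of a compact operator between separable Hilbert spaces can be chosen as Borel functions of the operator. We give a short proof in which a leading singular vector is defined by an explicit limit. The limit is the power method, started from a sequence of vectors that does not depend on the operator. One inequality shows that it always converges, and measurability follows without selection theorems, weak topologies or perturbation theory. Optimality of the truncations is proved along the way, in the operator norm and in all Schatten norms. One clause of the original theorem fails for some self-adjoint operators with negative eigenvalues; our map satisfies that clause at every operator where it can hold. The construction also shows that the singular vectors are continuous on each of countably many closed sets covering the space.

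## 1 Introduction

A best rank-$n$ approximation of a compact operator $A$ is obtained by keeping $n$ terms of its Singular Value Decomposition (SVD),
$$A_n=\sum_{i=1}^n\sigma_i(A)\langle\cdot,u_i\rangle v_i ,$$
see [1, 2, 3]. The numbers $\sigma_i(A)$ are determined by $A$, but the vectors $u_i,v_i$ have to be chosen. If $A$ depends on a parameter and we wish to integrate over that parameter, the choice must be measurable. The main result of Franco [4, Theorem 4] provides such a choice on the whole space of compact operators. Our purpose is to simplify its proof.

### 1.1 Parameter dependent singular vectors

The proof in [4] encodes the required properties in a sum of four functionals on a product of weakly compact balls. It checks their semicontinuity and applies a measurable argmin theorem, which is derived from the Kuratowski–Ryll-Nardzewski selection theorem.

A shorter route is known for self-adjoint trace class operators: select one maximizer of the quadratic form, subtract the corresponding rank-one term, and repeat. See Da Prato and Zabczyk [5, Proposition 1.8], Hytönen, Pellonpää and Ylinen [6, Theorem 4.3], and Durand and Roueff [7]. This route still needs a selection theorem, the weak compactness and metrizability of the ball, and the weak continuity of the form. Azoff's results for matrices [8] also rest on measurable choice.

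There are constructive arguments as well. Gordon and Kechris [9] give one for measurable families of general self-adjoint operators. The closest to ours are the arguments for matrices of Ke, Lai and Wong [10] and of [11, Appendix A.1]. They first show that eigenprojections are measurable, by pointwise limits in [10] and by interpolation for each pattern of multiplicities in [11]. They then project a fixed basis and distinguish cases according to which vectors survive.

We keep the rank-one subtraction, and replace the selection of the leading vector by the formula
$$w(S)=\lim_{k\to\infty}\frac{e^{kS}x_k}{\|e^{kS}x_k\|},\qquad x_k:=\sum_{j\ge1}k^{-j}e_j, \tag{1}$$
where $(e_j)$ is a fixed orthonormal basis and, typically, $S=A^*A$. Each term is continuous in $S$. It therefore suffices to prove convergence for one operator at a time, and we never have to study how an eigenspace, a multiplicity or a set of maximizers varies with $S$.

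The ingredients are classical: the power method [12], deflation [13], and the breaking of ties by a perturbation $(\varepsilon,\varepsilon^2,\dots)$, as in linear programming [14]. The limit in (1) is also familiar, being the first nonzero projected basis vector, normalized. Our contribution is to tie the perturbation to the number of iterations, so that a single limit of continuous maps makes the whole selection. We are not aware of an earlier use of (1).

### 1.2 Outline of the paper

Section 2 fixes notation and states the two textbook facts on which the proof relies. Section 3 contains the theorem and its complete proof. Section 4 draws a further consequence from (1), and Section 5 concludes.

## 2 Preliminaries and notation

**Notation for compact operators.** Let $H_1,H_2$ be nonzero separable Hilbert spaces, both real or both complex, with inner products linear in the first argument. Let $\mathscr K=\mathscr K(H_1,H_2)$ be the separable Banach space of compact operators, with the operator norm $\|\cdot\|$. As in [4], singular values and Schatten norms are defined by
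$$\sigma_j(A):=\inf\{\|A-L\|:\ L\in\mathscr K,\ \operatorname{rank}L<j\},\qquad \|A\|_p:=\Big(\sum_{j\ge1}\sigma_j(A)^p\Big)^{1/p}, \tag{2}$$
for $1\le p<\infty$, the value $+\infty$ being allowed. The Hilbert–Schmidt norm is $\|\cdot\|_2$.

**Two standard facts.**

- **(F1)** A compact self-adjoint operator on a separable Hilbert space has an orthonormal basis of eigenvectors. Its eigenvalues are real and can accumulate only at $0$ [15, Chapter 6].
- **(F2)** Borel maps between separable metric spaces are stable under composition, formation of tuples, definition by cases on Borel sets, and pointwise limits of sequences [16, Section 11].

**Operators whose norm is an eigenvalue.** Set
$$\mathscr D:=\Big\{S\in\mathscr K(H_1,H_1):\ S=S^*,\ \sup_{\|x\|=1}\langle Sx,x\rangle=\|S\|\Big\}.$$
Both sides of the last equality are continuous in $S$, so $\mathscr D$ is closed. For $S=A^*A$ both sides equal $\|A\|^2$, so $A^*A\in\mathscr D$ for all $A\in\mathscr K$. By (F1), a compact self-adjoint $S$ belongs to $\mathscr D$ exactly when $\|S\|$ is one of its eigenvalues.

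## 3 Measurable low-rank approximation

An example explains why the starting vector in (1) has to move. Suppose that $\dim H_1\ge2$, fix $x\neq0$, and let $S$ be the orthogonal projection onto a line perpendicular to $x$. Then $e^{kS}x=x$ for all $k$, and the leading eigenvector is never found. Thus every fixed starting vector fails for some operator.

In contrast, the component of $x_k$ in a given nonzero closed subspace decays only like a power of $k$. The exponential gain of the power method outweighs this loss. Below, $(e_j)$ is a finite or infinite orthonormal basis of $H_1$, and $k\ge2$, so that $0<\|x_k\|\le1$.

**Lemma 3.1.** *For every $S\in\mathscr D$, the vectors $w_k(S):=e^{kS}x_k/\|e^{kS}x_k\|$ converge to a unit vector $w(S)$ with $Sw(S)=\|S\|\,w(S)$. The map $w:\mathscr D\to H_1$ is Borel.*

*Proof.* Let $\lambda=\|S\|$, and let $P\ne0$ be the orthogonal projection onto $\ker(S-\lambda I)$. By (F1), there is $\delta>0$ such that all other eigenvalues are at most $\lambda-\delta$ (there are none if $\lambda=0$). Hence $\|e^{k(S-\lambda I)}-P\|\le e^{-\delta k}$.

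Let $m$ be the least index with $Pe_m\neq0$. Then $k^mPx_k=Pe_m+\sum_{j>m}k^{m-j}Pe_j$, and so
$$\big\|k^me^{-k\lambda}\,e^{kS}x_k-Pe_m\big\|\le k^me^{-\delta k}+\frac1{k-1}\longrightarrow0. \tag{3}$$
Normalizing gives $w_k(S)\to Pe_m/\|Pe_m\|$. Each $w_k$ is well defined and continuous, because $e^{kS}$ is invertible and depends continuously on $S$. By (F2), $w$ is Borel. ∎

### 3.1 General result

**Theorem 1** (cf. [4, Theorem 4]). *There exist Borel maps $\mathscr K\ni A\mapsto(u_i^A,v_i^A)\in H_1\times H_2$, $i\ge1$, such that for every $A\in\mathscr K$ and every $n\ge1$:*

*i) $Au_i^A=\sigma_i(A)v_i^A$ and $A^*v_i^A=\sigma_i(A)u_i^A$ for all $i$;*

*ii) $A_n:=\sum_{i=1}^n\sigma_i(A)\langle\cdot,u_i^A\rangle v_i^A$ minimizes $\|A-L\|$ among all $L\in\mathscr K$ of rank at most $n$;*

*iii) $\langle u_i^A,u_j^A\rangle=\langle v_i^A,v_j^A\rangle=\delta_{i,j}$ for all $i,j\le\operatorname{rank}A$;*

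*iv) $A_n$ is also a minimizer for the Hilbert–Schmidt norm, and for every other Schatten norm;*

*v) if $H_1=H_2$ and $A=A^*$, then $v_i^A=\pm u_i^A$ for all $i$. If $A$ is positive semidefinite, then $v_i^A=u_i^A$ for all $i$. Moreover, $v_i^A=u_i^A$ for all $i\le r$ whenever $A=A^*$ has orthonormal eigenvectors with eigenvalues $\sigma_1(A),\dots,\sigma_r(A)$.*

**Remark 1.** In [4], clause (v) asserts that $u_i^A=v_i^A$ for every self-adjoint $A$ and every $i\le n$ with $\sigma_i(A)>0$. This cannot hold as written: for $A=-\langle\cdot,e_1\rangle e_1$, clauses (i) and (iii) force $v_1^A=-u_1^A\ne0$.

Our version loses nothing that is true. Suppose that some choice of vectors satisfies (i), (iii) and the original clause at a given self-adjoint $A$, and put $r=\min\{n,\operatorname{rank}A\}$. The first $r$ of these vectors are then orthonormal eigenvectors with eigenvalues $\sigma_1(A),\dots,\sigma_r(A)$. By (v), our choice satisfies the original clause at $A$ as well.

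*Proof of Theorem 1.* The argument has four steps. We omit the superscript $A$.

**Step 1.** *There are Borel maps $u:\mathscr K\to H_1$ and $v:\mathscr K\to H_2$ that vanish at $0$ and, for $B\neq0$, give unit vectors with*
$$Bu(B)=\|B\|\,v(B),\qquad B^*v(B)=\|B\|\,u(B). \tag{4}$$
*If $H_1=H_2$, they coincide on $\mathscr D$.*

For $B\ne0$ put
$$u(B):=\begin{cases}w(B)&\text{if }H_1=H_2\text{ and }B\in\mathscr D,\\ w(B^*B)&\text{otherwise,}\end{cases}\qquad v(B):=\frac{Bu(B)}{\|B\|}.$$
The first case is included only for the sake of (v), and it gives $v(B)=u(B)$. In both cases $B^*Bu(B)=\|B\|^2u(B)$, which yields $\|v(B)\|=1$ and (4). The maps are Borel by Lemma 3.1 and (F2).

**Step 2.** *Starting from $R_0:=A$, define*
$$s_i:=\|R_{i-1}\|,\quad u_i:=u(R_{i-1}),\quad v_i:=v(R_{i-1}),\quad R_i:=R_{i-1}-s_i\langle\cdot,u_i\rangle v_i. \tag{5}$$
*These are Borel functions of $A$, statement (iii) holds, and*
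$$Au_i=s_iv_i,\qquad A^*v_i=s_iu_i,\qquad u_i\perp u_j,\quad v_i\perp v_j\quad(j<i). \tag{6}$$

Measurability follows by composition. We prove (6) by induction on $i$, using
$$R_{i-1}=A-\sum_{j<i}s_j\langle\cdot,u_j\rangle v_j. \tag{7}$$
If $s_i=0$, then $u_i$ and $v_i$ vanish and (6) is trivial. Let $s_i>0$. By (7) and the induction hypothesis, $R_{i-1}u_j=0$ and $R_{i-1}^*v_j=0$ for $j<i$. By (4), $u_i$ lies in the range of $R_{i-1}^*$ and $v_i$ in the range of $R_{i-1}$. This gives both orthogonality relations. Then (7) and (4) give $Au_i=R_{i-1}u_i=s_iv_i$ and $A^*v_i=R_{i-1}^*v_i=s_iu_i$.

If $i\le\operatorname{rank}A$, then $R_{i-1}\ne0$ by (7), so $u_i$ and $v_i$ are unit vectors. This proves (iii).

**Step 3.** *We have $s_i=\sigma_i(A)$, and statements (i), (ii) and (iv) hold.*

Since $R_i=R_{i-1}(I-\langle\cdot,u_i\rangle u_i)$, the $s_i$ are nonincreasing. By (2) and (7), $\sigma_i(A)\le s_i$. For the converse, let $s_i>0$ and $\operatorname{rank}L<i$. Some unit vector $x=\sum_{j\le i}c_ju_j$ lies in $\ker L$, and by (6)
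$$\|A-L\|^2\ge\|Ax\|^2=\sum_{j\le i}s_j^2|c_j|^2\ge s_i^2 .$$
Thus $s_i=\sigma_i(A)$. This proves (i) and shows that $R_n=A-A_n$.

When started from $R_n$, the recursion (5) produces $R_{n+1},R_{n+2},\dots$. Applying what we have just proved to $R_n$ therefore gives $\sigma_j(R_n)=s_{n+j}$. Hence, whenever $\operatorname{rank}L\le n$,
$$\sigma_j(A-A_n)=\sigma_{n+j}(A)\le\sigma_j(A-L)\qquad\text{for all }j\ge1.$$
The inequality, which goes back to Weyl (see [3]), is immediate from (2): if $\operatorname{rank}L'<j$, then $\operatorname{rank}(L+L')<n+j$. Taking $j=1$ gives (ii), and summing $p$th powers gives (iv).

**Step 4.** *Statement (v) holds.*

Let $A=A^*$, and assume inductively that $R_{i-1}$ is self-adjoint. If $R_{i-1}\in\mathscr D$, then $v_i=u_i$ by Step 1. Otherwise $s_i$ is not an eigenvalue of $R_{i-1}$. Since (4) gives $R_{i-1}(u_i+v_i)=s_i(u_i+v_i)$, we get $v_i=-u_i$. In either case $R_i$ is self-adjoint. The second case implies $\langle Au_i,u_i\rangle=-s_i<0$, so it does not occur when $A$ is positive semidefinite.

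Finally, let $z_1,\dots,z_r$ be orthonormal with $Az_j=s_jz_j$, and let $i\le r$. Choose a unit vector $z\in\operatorname{span}\{z_1,\dots,z_i\}$ orthogonal to $u_1,\dots,u_{i-1}$. By (7),
$$\langle R_{i-1}z,z\rangle=\langle Az,z\rangle\ge s_i=\|R_{i-1}\|.$$
Hence $R_{i-1}\in\mathscr D$ and $v_i=u_i$. ∎

### 3.2 Parametric SVD

The parametric statement [4, Theorem 5] follows by composition, as it does there.

**Corollary 3.1.** *Let $\xi\mapsto A_\xi$ be a measurable map from a measurable space into $\mathscr K$. Then $\sigma_i(A_\xi)$, $u_i^{A_\xi}$, $v_i^{A_\xi}$ and the optimal approximant $(A_\xi)_n$ are measurable in $\xi$. The approximant is measurable for both the operator norm and the Hilbert–Schmidt norm.*

*Proof.* Compose with the Borel maps in (5), and note that $(s,x,y)\mapsto s\langle\cdot,x\rangle y$ is continuous for both norms. ∎

## 4 Implications for continuous surrogates

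No choice of singular vectors is continuous everywhere, as the family $\operatorname{diag}(\xi,1-\xi)$ in [4] shows. The rate in (3) nevertheless gives more than measurability.

**Corollary 4.1.** *For each $n$ there are closed sets $F_1\subseteq F_2\subseteq\cdots$ with union $\mathscr K$ such that the restriction of $A\mapsto(u_i^A,v_i^A)_{i\le n}$ to each $F_k$ is continuous.*

*Proof.* Call a map *piecewise continuous* if its domain is a countable union of relatively closed sets, the restriction to each being continuous. By (3), $\|w_k(S)-w(S)\|=O(1/k)$ for each fixed $S$. Hence the closed sets
$$\{S\in\mathscr D:\ \|w_k(S)-w_l(S)\|\le M/k\ \text{ for all }l\ge k\ge2\},\qquad M=1,2,\dots,$$
cover $\mathscr D$. On each of them $w_k\to w$ uniformly, so $w$ is piecewise continuous.

This property passes to compositions $g\circ f$, with pieces $F\cap f^{-1}(G)$, and to pairs $(f,g)$, with pieces $F\cap G$. It also survives definition by cases on a closed set and its complement, since an open subset of a metric space is a countable union of closed sets. Steps 1 and 2 build $u_i^A$ and $v_i^A$ from $w$ and continuous maps by these operations alone. Finally, continuity on finitely many closed sets implies continuity on their union, so the pieces can be taken increasing. ∎

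Without a spectral gap, [4, Corollary 4.1] gives neural network surrogates that are nearly optimal on average over the parameters. For continuous families we obtain convergence at every parameter value.

**Corollary 4.2.** *Let $\Xi=[0,1]^d$ and let $\xi\mapsto A_\xi\in\mathbb R^{N\times N}$ be continuous. Let $\mathscr N$ be dense in $C(\Xi;\mathbb R^{N\times n})$, for instance a universal class of neural networks. Then there are $U_k,V_k\in\mathscr N$ such that $V_k(\xi)U_k(\xi)^\top\to(A_\xi)_n$ for every $\xi\in\Xi$.*

*Proof.* Let $V(\xi)$ have columns $v_1^{A_\xi},\dots,v_n^{A_\xi}$, and put $U(\xi)=A_\xi^\top V(\xi)$. By (i), $V(\xi)U(\xi)^\top=(A_\xi)_n$. The restrictions of $U$ and $V$ to the closed set $\Xi_k=\{\xi:A_\xi\in F_k\}$ are continuous, so they extend continuously to $\Xi$ by Tietze's theorem. Choose $U_k,V_k\in\mathscr N$ within $1/k$ of these extensions. Every $\xi$ belongs to $\Xi_k$ for all large $k$, and the claim follows. ∎

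## 5 Conclusions

The measurability of the SVD reduces to estimate (3): a starting vector that is at worst polynomially small in each direction is good enough for a method that converges exponentially. The rest is the classical deflation argument, carried out for one fixed operator. The resulting map is explicit, independent of the truncation rank, and piecewise continuous. The constants in (3) depend on the operator, so formula (1) carries no uniform guarantee of numerical efficiency.
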